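# Balanced closures and rotations: long-run optimal harvesting against nature with fixed costs and concave utility

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the worst-case management of a renewable resource when every harvest has a set-up cost and the yearly yield is valued by a concave utility. Assuming increasing reproduction with a single-peaked surplus, we prove that a policy with one opening threshold maximizes the long-run average payoff. Against the worst case, its calendar of closures is eventually balanced, that is, as evenly spread as possible. The same policy is within an additive constant of optimal for every horizon and discount factor.

For smooth, strongly concave models with stock-independent costs, the optimal frequency of openings is a devil's staircase in the set-up cost. Periodic closures are then optimal outside an uncountable set of costs of Hausdorff dimension zero, on which no periodic calendar is optimal. Finally, for identical areas with additive utilities and a convex cost on the number of open areas, we prove that round-robin rotation is long-run optimal.

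## 1 Introduction

A manager who pays a fixed cost for every harvest must decide in which years to harvest, as well as how much to take. Ermon, Conrad, Gomes and Selman [6] posed this problem as a game against nature. Building on Scarf [17] and Reed [16], they obtained optimal $(S-s)$ policies. For the Pacific halibut their solution closes the fishery periodically, and they observed that it would be practical only if combined with a rotation among areas.

Their analysis needs a payoff that is linear in the net revenue. However, prices fall when landings are large, markets saturate, and fishing communities prefer a steady income. A fixed cost rewards concentrating the harvest, while a concave utility rewards spreading it. It is then unclear whether one threshold is enough, whether closures should be periodic, and how areas should be rotated.

Earlier answers are partial. Lewis and Schmalensee [12] studied fixed costs with concave benefits in continuous time, and Liski, Kort and Novak [13] obtained fishing cycles from increasing returns and adjustment costs. In discrete time, non-concave benefits can produce periodic or chaotic optimal programs [11]. In inventory control, a fixed cost together with a capacity leaves the optimal policy only partly characterized [7]. A threshold is optimal when all orders have the same size [8], but it can fail with variable orders and nonstationary random demand [18].

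We answer the three questions for the long-run worst-case payoff. We assume increasing reproduction, a single-peaked surplus, and a concave nondecreasing utility of the yield with finite slope at zero.

- **One threshold suffices** (Theorem 1). The resulting worst-case calendar is eventually balanced. The reproduction function need not be concave.
- **Closures are almost always periodic, but not always** (Theorem 2). For smooth, strongly concave models with stock-independent costs, every frequency in $[0,1]$ is the unique optimal one for some set-up cost. In these models every optimal calendar is balanced up to density zero.
- **Rotation is optimal** (Theorem 3). This holds for identical areas with additive utilities and a convex cost on the number of open areas. If the areas share one market instead, a rotation with constant yearly production loses at most one set-up cost per year.

The key step is to describe the stock by a *birthdate*, which changes only at harvests. After optimizing over its year, the utility of a harvest becomes supermodular in the old and new birthdates. This turns the problem into a Frenkel–Kontorova model. To our knowledge, this reduction and the resulting theorems are new.

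Once the reduction is made, we adapt ideas from Aubry–Mather theory: uncrossing [3], corners at rational frequencies [15], and complete staircases from exponential decay [2]. We prove the versions we need. Balanced sequences are also known to be optimal in queueing [9, 1], in ergodic optimization [10, 4] and in Kalman filter scheduling [5]. In those problems the binary sequence determines the trajectory, whereas here the size of every harvest is chosen too.

## 2 MDP Formulation

In year $t$ the manager observes the stock $x_t$ and either closes the fishery ($a_t=0$) or opens it ($a_t=1$). The escapement $z_t\in[0,x_t]$ is the stock left after harvesting, and $z_t=x_t$ in a closed year. Nature then picks $w_t\in W$, and $x_{t+1}=F(z_t,w_t)$. We call $(a_t)$ the *calendar*.

We assume that the minimum $f(z)=\min_w F(z,w)$ is attained. A trajectory with $x_{t+1}=f(z_t)$ for all $t$ is a *worst-case trajectory*.

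**(A1)** The function $f$ is nondecreasing and maps an interval $[0,m]$ homeomorphically onto itself, with $f(z)>z$ on $(0,m)$.

The initial stock always lies in $(0,m)$.

### 2.1 Resource Economics

The *yield* in year $t$ is $y_t=R(x_t)-R(z_t)$. The payoff is $U(y_t)-Ka_t$, where $K>0$ is the set-up cost.

**(A2)** The function $R$ is continuous and nondecreasing, with $R(m)>R(0)$. For some $x^*\in(0,m)$, the surplus $\varphi(z)=R(f(z))-R(z)$ is nondecreasing on $[0,x^*]$ and nonincreasing on $[x^*,m]$.

**(A3)** The utility $U$ is concave and nondecreasing on $[0,\infty)$, with $U(0)=0$ and $0<U'(0)<\infty$.

When $R(x)=x$, the yield is the catch, and $U$ can describe falling prices or a saturated market. When $R$ is the net revenue function of [6], harvesting costs depend on the stock and $U$ values the yearly operating income. The payoff of [6] is the case $U(y)=y$.

For a policy $\pi$ and a discount factor $\alpha\in(0,1]$, let

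$$C_N^\pi(x)=\inf_{w_1,\dots,w_N}\sum_{t=1}^N\alpha^{t-1}\big(U(y_t)-Ka_t\big),\qquad C_N(x)=\sup_\pi C_N^\pi(x).$$

The *long-run payoff* of $\pi$ is $\liminf_N C_N^\pi(x)/N$ with $\alpha=1$. Its supremum over policies is the *long-run value*.

## 3 Main Results

### 3.1 Balanced Plans

**Definition 1.** *A finite or infinite calendar is balanced if the numbers of openings in any two blocks of equal length differ by at most one.*

The basic example, with frequency $\rho\in[0,1]$, is

$$a_t=\lceil\theta_0+t\rho\rceil-\lceil\theta_0+(t-1)\rho\rceil. \tag{1}$$

It is periodic for rational $\rho$ and aperiodic (Sturmian) otherwise. For $\rho=2/5$, the gaps between openings alternate between two and three years.

**Definition 2.** *A profile of frequency $\rho\in(0,1]$ is a nondecreasing, left-continuous map $\xi:\mathbb R\to(0,m)$ such that $\xi(\theta+\rho)=f(\xi(\theta))$.*

A profile defines worst-case trajectories, which we call *balanced plans*. At phase $\theta\in(\rho,1+\rho]$ the stock is $\xi(\theta)$.

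- If $\theta\le1$, the fishery is closed and the next phase is $\theta^+=\theta+\rho$.
- If $\theta>1$, the stock is harvested down to $\xi(\theta-1)$ and $\theta^+=\theta-1+\rho$.

The phase rotates by $\rho$ modulo one, so the calendar has the form (1). The utility averaged over phases is

$$J(\xi)=\int_1^{1+\rho}U\big(R(\xi(\theta))-R(\xi(\theta-1))\big)\,d\theta .$$

Let $\beta(\rho)$ be the supremum of $J$ over profiles of frequency $\rho$. We set $\beta(0)=0$ and regard never opening as the balanced plan of frequency zero.

A plan can be followed from any initial stock: at each scheduled opening, take whatever exceeds the scheduled escapement. An unharvested stock eventually exceeds $\xi(\rho)$, so a scheduled escapement is eventually met. From then on, stocks and yields are at least the planned ones, whatever nature does.

### 3.2 Preliminaries on Birthdates

Let $X$ be linear on $[0,1]$, with $X(0)=x^*$ and $X(1)=f(x^*)$. Extend it by $X(\tau+1)=f(X(\tau))$ to an increasing homeomorphism from $\mathbb R$ onto $(0,m)$. A stock $X(t-b)$ in year $t$ has *birthdate* $b$. Worst-case growth preserves the birthdate, and harvesting moves it forward.

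A harvest is therefore described by an interval $[b,b']$ and a year $t$. With $Y=R\circ X$, its yield is

$$y(t;b,b')=Y(t-b)-Y(t-b').$$

By (A2), the function $\Delta(\tau)=Y(\tau+1)-Y(\tau)=\varphi(X(\tau))$ is nondecreasing for $\tau\le0$ and nonincreasing for $\tau\ge0$. Hence the increment

$$y(t+1;b,b')-y(t;b,b')=\Delta(t-b)-\Delta(t-b') \tag{2}$$

is nonnegative for $t\le b$ and nonpositive for $t\ge b'$. Define the continuous functions

$$M(b,b')=\max_{t\in\mathbb Z}y(t;b,b'),\qquad H(b,b')=U(M(b,b')).$$

A maximizing $t$ is a *best year* for the interval.

**Lemma 1.** *The following properties hold.*

*(a) There is a choice of best year $T(b,b')\in[\lceil b\rceil,\lceil b'\rceil]$ that is nondecreasing in both arguments and satisfies $T(b+1,b'+1)=T(b,b')+1$.*

*(b) If $b_1\le b_2\le b_3\le b_4$, then*

$$H(b_1,b_3)+H(b_2,b_4)\ge H(b_1,b_4)+H(b_2,b_3). \tag{3}$$

*Proof.* (a) Let $T$ be the least integer $t$ such that

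$$t\ge b\quad\text{and}\quad\Delta(t-b)\le\Delta(\min\{t-b',0\}).$$

This condition holds for $t\ge b'$. It persists when $t$ increases and when $b$ or $b'$ decreases. The increment (2) is nonnegative for $t<T$ and nonpositive for $t\ge T$. All the claims follow.

(b) We first prove (3) with $M$ in place of $H$. Let $t=T(b_1,b_4)$ and $u=T(b_2,b_3)$.

If $u\le t$, use year $u$ for $[b_1,b_3]$ and year $t$ for $[b_2,b_4]$. The total yield changes by

$$\sum_{i=u}^{t-1}\big(\Delta(i-b_2)-\Delta(i-b_1)\big),$$

which is nonnegative because $u\ge b_2$.

If $u>t$, use year $t$ for $[b_1,b_3]$ and year $u$ for $[b_2,b_4]$. The change is

$$\sum_{i=t}^{u-1}\big(\Delta(i-b_3)-\Delta(i-b_4)\big),$$

which is nonnegative because $u-1<b_3$.

Moreover, both $M(b_1,b_3)$ and $M(b_2,b_4)$ lie between $M(b_2,b_3)$ and $M(b_1,b_4)$. Since $U$ is concave and nondecreasing, (3) follows. $\square$

**Definition 3.** *For integers $1\le k\le n$, a $(k,n)$-system is a list of $k$ intervals $[b,b']$, possibly degenerate and each taken up to integer translation. Their total length must be $n$, and their left and right endpoints must form the same multiset modulo one. The value of the system is $\sum H(b,b')$.*

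An $n$-periodic worst-case trajectory with $k$ openings per period gives a $(k,n)$-system. The value of that system is at least the utility earned in one period. Systems are a relaxation, because their best years might collide or come out of order. The next lemma shows that the relaxation is exact.

**Lemma 2.** *Every $(k,n)$-system can be replaced, without lowering its value or changing its endpoints modulo one, by a sorted system*

$$[\psi(r),\psi(r+n)],\qquad r=0,\dots,k-1.$$

*Here $\psi:\mathbb Z\to\mathbb R$ is nondecreasing, $\psi(r+k)=\psi(r)+1$, and $T(\psi(r),\psi(r+n))=\lfloor r/k\rfloor$. The value of the sorted system is $nJ(\xi)$ for a profile $\xi$ of frequency $k/n$.*

*Proof.* Let $\psi$ list all integer translates of the left endpoints in order, with multiplicity. The translates of the intervals are then $[\psi(r),\psi(\sigma(r))]$, for a bijection $\sigma$ of $\mathbb Z$ with $\sigma(r+k)=\sigma(r)+k$. Since the total length is $n$, the displacements $\sigma(r)-r$ sum to $kn$ over a period.

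If $\sigma(r)>\sigma(r+1)$, exchange these two values, and do the same in every period. The two intervals were nested, so by (3) the value does not fall. The nonnegative integer $\sum_{r=0}^{k-1}(\sigma(r)-r)^2$ strictly decreases. The process therefore ends with an increasing bijection, which must be $\sigma(r)=r+n$.

The integer $T(\psi(r),\psi(r+n))$ is nondecreasing in $r$ and grows by one when $r$ grows by $k$. After a shift of the index, it equals $\lfloor r/k\rfloor$.

Finally, put $\xi(\theta)=X\big(-\psi(n+k-\lceil n\theta\rceil)\big)$. This is a profile of frequency $k/n$. On the $k$ subintervals of $(1,1+k/n]$ of length $1/n$, its yields are $y(0;\psi(r),\psi(r+n))$ with $0\le r<k$. Year $0$ is a best year for each of them. $\square$

The construction does not depend on $U$. One profile thus matches or beats a given periodic trajectory for all concave nondecreasing utilities at once.

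**Lemma 3.** *Let $c_0=U'(0)(R(m)-R(0))$.*

*(a) The function $\beta$ is continuous, concave and nondecreasing. For $\rho>0$ it is positive and attained by a profile, all of whose plans have average utility $\beta(\rho)$.*

*(b) The maximum value of a $(k,n)$-system is $B(k,n)=n\beta(k/n)$.*

*(c) Every worst-case trajectory with $k$ openings in years $1,\dots,N$ satisfies*

$$\sum_{t=1}^NU(y_t)\le N\beta(k/N)+c_0. \tag{4}$$

*Proof.* Let $B(k,n)$ denote the supremum of the values. Lemma 2 gives $B(k,n)\le n\beta(k/n)$. Conversely, every plan of frequency $k/n$ is periodic and gives a system. Averaging over phases proves equality.

A union of systems is a system, so $B$ is superadditive. Adding a degenerate interval shows that $B$ is nondecreasing in $k$. Also $0\le\beta(\rho)\le c_0\rho$. Thus the restriction of $\beta$ to the rationals extends to a continuous, concave, nondecreasing function $\hat\beta$. It is positive on $(0,1]$, because $B(1,1)\ge U(\varphi(x^*))>0$.

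We next prove (4) for $\hat\beta$. We may assume that $k\ge1$ and, by continuity, that the stock stays positive. Let the openings occur in years $t_j$, with birthdates $b_0\le\dots\le b_k$. Project these birthdates onto $[1,N+1]$.

By (2), the parts of intervals removed on the left yield no more than they would in year $1$. These yields telescope to at most $R(m)-Y(0)$. Likewise, the parts removed on the right yield no more than in year $N+1$, for a total of at most $Y(0)-R(0)$. Now move the first birthdate to $1$ and the last to $N+1$, which can only raise yields. The resulting points $\tilde b_j$ form a $(k,N)$-system, and

$$\sum_{t=1}^NU(y_t)-c_0\le\sum_{j=1}^kU\big(y(t_j;\tilde b_{j-1},\tilde b_j)\big)\le\sum_{j=1}^kH(\tilde b_{j-1},\tilde b_j)\le B(k,N). \tag{5}$$

Applying (5) to balanced plans, averaging over phases and letting $N\to\infty$ gives $\beta\le\hat\beta$.

For the converse, take profiles $\xi_i$ with rational frequencies tending to $\rho>0$ and with $J(\xi_i)\to\hat\beta(\rho)$. By Helly's selection theorem, a subsequence converges at all continuity points to a nondecreasing, left-continuous $\xi$ with values in $[0,m]$. This limit satisfies $\xi(\theta+\rho)=f(\xi(\theta))$ and $J(\xi)=\hat\beta(\rho)>0$. If it took the value $0$ or $m$, it would be constant. Hence it is a profile, $\beta=\hat\beta$, and both suprema are attained.

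It remains to treat individual phases. The utility is a bounded, left-continuous function of the phase with countably many discontinuities. For irrational $\rho$, equidistribution gives the average $\beta(\rho)$ from every phase. For rational $\rho$, the average over a period is left-continuous in the phase, is at most $\beta(\rho)$, and has mean $\beta(\rho)$. It is therefore constant. $\square$

### 3.3 On the Optimality of Threshold Policies

A *threshold policy* is a stationary policy whose set of open stocks is a half-line with left endpoint $s$, or is empty. At an open stock $x$ it harvests down to $S(x)$, where $S$ is nondecreasing. The $(S-s)$ policies are those with constant $S$.

**Theorem 1.** *Assume (A1)–(A3). The long-run value is*

$$\lambda=\max_{0\le\rho\le1}\big(\beta(\rho)-K\rho\big), \tag{6}$$

*and it is attained by following a balanced plan. Moreover, there is a threshold policy $\pi^*$ such that, for every initial stock $x\in(0,m)$:*

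*(a) $\pi^*$ has long-run payoff $\lambda$;*

*(b) $C_N(x)-C_N^{\pi^*}(x)\le c(x)$, where $c(x)$ depends on neither $N$ nor $\alpha$;*

*(c) the calendar of $\pi^*$ on the worst-case trajectory is balanced after an initial run of closures.*

*Proof.* By (4), nature can hold the total payoff of any policy over $N$ years to $N\lambda+c_0$. By Lemma 3(a), a balanced plan earns $\lambda$. If $\lambda=0$, we let $\pi^*$ never open, and (7) below is trivial. Otherwise, fix a maximizer $\rho>0$ in (6) and an optimal profile $\xi$.

Let $V(x)$ be the supremum of $\sum_{t=1}^N(U(y_t)-Ka_t-\lambda)$ over $N\ge0$ and worst-case trajectories from $x$. Then $0\le V\le c_0$. The function $V$ is nondecreasing, since a larger stock can use the same calendar and the same escapements at openings.

If $r(\theta)$ is the payoff of the plan at phase $\theta$, then

$$V(\xi(\theta))\ge r(\theta)-\lambda+V(\xi(\theta^+)).$$

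Both sides have the same integral over $(\rho,1+\rho]$, so equality holds almost everywhere. Let $v(\theta)$ be the left limit of $V\circ\xi$ at $\theta$. It is nondecreasing, and taking left limits gives

$$r(\theta)=\lambda+v(\theta)-v(\theta^+)\qquad\text{for every }\theta\in(\rho,1+\rho].$$

For $x>0$, define $\theta(x)=\max\{\theta\le1+\rho:\xi(\theta)\le x\}$. The policy $\pi^*$ opens exactly when $\theta(x)>1$, and then harvests down to $S(x)=\xi(\theta(x)-1)$. This is a threshold policy.

Write $\theta_t=\theta(x_t)$ and let nature act arbitrarily. While $\theta_t\le\rho$, the fishery is closed and the phase grows by at least $\rho$. This lasts for at most some number $n_0(x)$ of years. Afterwards, the payoff is at least $r(\theta_t)$, and $\theta_{t+1}\ge\theta_t^+>\rho$. Hence the payoff is at least $\lambda+v(\theta_t)-v(\theta_{t+1})$, and

$$\sum_{t=1}^N\big(U(y_t)-Ka_t\big)\ge(N-n_0(x))\lambda-c_0. \tag{7}$$

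This proves (a). A discounted sum with weights $\alpha^{t-1}$ is a convex combination of undiscounted partial sums. Therefore (4) and (7) give (b), with $c(x)=2c_0+n_0(x)\lambda$.

For (c), we use the fact that an unbalanced sequence contains blocks $0u0$ and $1u1$ for some block $u$ [14, Proposition 2.1.3]. After the initial closures, escapements are at most $\xi(\rho)$ in open years and at least $\xi(\rho)$ in closed years. So the stock after the first year of $1u1$ is at most the stock after the first year of $0u0$. This order persists along $u$, because $f$ and $S$ are nondecreasing. The last letters would then open the smaller stock and close the larger one, which is impossible. $\square$

Balance is a property of the long-run criterion, and it can fail for exactly optimal discounted policies. To see this, let $\alpha\in[\tfrac12,1)$ and take

$$f(z)=\min\{z/\alpha,\ 1/\alpha+(z-1)/2\},\quad R(x)=x,\quad U(y)=\min\{y,1\},\quad K=\tfrac12.$$

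The payoff is at most $y_t/2$, with equality only when $y_t=a_t$. On worst-case trajectories, $\sum_t\alpha^{t-1}y_t\le x$. For $x\in(0,1)$, taking one unit whenever possible attains both bounds. Every optimal infinite-horizon calendar therefore satisfies $\sum_t\alpha^{t-1}a_t=x$.

There are only $O(N^3)$ balanced blocks of length $N$ [14, Chapter 2]. The sums of balanced calendars are thus covered by $O(N^3)$ intervals of length $O(\alpha^N)$. Hence, for almost every $x\in(0,1)$, no optimal calendar is even eventually balanced.

## 4 Periodicity and Complexity

Suppose first that $U$ is linear. The total yield of a periodic trajectory is then a sum of terms $R(f^\ell(z))-R(z)$, one for each gap of $\ell$ years between openings. Each such gap can be repeated on its own, so only the frequencies $0$ and $1/\ell$ are ever needed. Strict concavity changes this completely.

**(A4)** We have $R(x)=x$. The functions $f$ and $U$ are $C^2$ on $[0,m]$, with positive first derivatives and negative second derivatives.

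Under (A1)–(A4) we have $f'(x^*)=1$, so $X$ is $C^1$. The difference $X'(\tau+1)-X'(\tau)=(f'(X(\tau))-1)X'(\tau)$ has the sign of $-\tau$.

**Lemma 4.** *Assume (A1)–(A4), and let $b_{-1}<b_0<b_1<b_2$. Suppose that $[b_0,b_1]$ either (i) has two best years, or (ii) is properly contained in an interval $[b,b']$. Then there are $\varepsilon,g>0$ with the following property.*

*Let a system contain three consecutive intervals with endpoints within $\varepsilon$ of $b_{-1},\dots,b_2$. In case (ii), let it also contain a fourth interval with endpoints within $\varepsilon$ of $b,b'$. Then changing only these intervals gives a system with the same $(k,n)$ whose value is larger by at least $g$.*

*Proof.* We use two moves that preserve systems: exchanging the right endpoints of two overlapping intervals, and shifting the common endpoint of two consecutive intervals. By continuity, it suffices to find a strict gain at the exact positions.

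To an interval $[e,e']$ with a best year $t$, attach the marginal values

$$P^-=U'(M(e,e'))X'(t-e),\qquad P^+=U'(M(e,e'))X'(t-e').$$

Shift a common endpoint by $\eta$, keeping both years fixed. The utility changes by $(P^+_{\rm first}-P^-_{\rm second})\eta+o(\eta)$. So there is a strict gain whenever these two marginals differ.

In case (i), both best years exceed $b_0$, because (2) is strictly positive for $t\le b_0$. They therefore give different values of $P^-$. One of them differs from $P^+$ of $[b_{-1},b_0]$.

In case (ii), suppose first that $b<b_0$ and $b_1<b'$. Strict concavity of $U$ makes (3) strict, so an exchange gains.

Suppose next that $b=b_0$. Then $M(b_0,b')>M(b_0,b_1)$ and $T(b_0,b')\ge T(b_0,b_1)\ge b_0$. Hence the longer interval has a strictly smaller $P^-$. One of the two values differs from $P^+$ of $[b_{-1},b_0]$. A shift gains, after an exchange if necessary, and that exchange costs nothing.

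Finally, suppose that $b'=b_1$. Then $M(b,b_1)>M(b_0,b_1)$ and $T(b,b_1)\le T(b_0,b_1)\le\lceil b_1\rceil$. Hence the longer interval has a strictly smaller $P^+$, and the same argument applies with $[b_1,b_2]$. $\square$

**Theorem 2.** *Assume (A1)–(A4).*

*(a) The maximizer $\rho(K)$ in (6) is unique. It is continuous and nonincreasing in $K$, and it takes every value in $[0,1]$.*

*(b) Every rational value in $(0,1)$ is taken on an interval of positive length.*

*(c) The set of $K$ for which $\rho(K)$ is irrational is uncountable and has Hausdorff dimension zero. For these $K$, no worst-case trajectory with an eventually periodic calendar earns $\lambda$. For all other $K$, a periodic balanced plan is optimal.*

*(d) Every worst-case trajectory whose average payoff tends to $\lambda$ has opening frequency $\rho(K)$. For each $\ell$, its unbalanced blocks of length $\ell$ have density zero.*

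*Proof of (a).* The total catch of an $n$-periodic trajectory is $\sum_t\varphi(z_t)\le n\varphi^*$, where $\varphi^*=\varphi(x^*)$. By Jensen's inequality, $\beta(\rho)\le\rho U(\varphi^*/\rho)$, with equality at $\rho=1$. Hence

$$\beta'_-(1)\ge U(\varphi^*)-\varphi^*U'(\varphi^*)>0.$$

So $\beta$ is strictly increasing. In particular, an optimal system has no degenerate interval, since such an interval could be deleted.

For $k/n$ in lowest terms, a sorted optimal system is a single chain $b_j=\psi(jn)$ with mean step $n/k$. Suppose that $\beta$ is affine between $k/n<k'/n'$, and let $b_j$ and $b'_j$ be the corresponding chains. The union of three copies of each system is then optimal. But $b_j-b'_j$ runs from $-\infty$ to $+\infty$, so $b_{j-1}\le b'_{j-1}$ and $b_j>b'_j$ for some $j$. This contradicts Lemma 4.

Thus $\beta$ is strictly concave, and $\rho(K)$ is unique, continuous and nonincreasing. It equals $1$ for small $K$ and $0$ for $K>c_0$.

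*Proof of (b).* Fix $k/n\in(0,1)$ in lowest terms. Put $t_j=\lfloor jn/k\rfloor$ and $\ell_j=t_j-t_{j-1}$. By Lemma 2,

$$B(k,n)=\max\Big\{\sum_{j\bmod k}U\big(f^{\ell_j}(z_{j-1})-z_j\big):\ z\in[0,m]^k,\ z_j\le f^{\ell_j}(z_{j-1})\Big\}. \tag{8}$$

The objective is strictly concave on a compact convex set. Its unique maximizer is interior and corresponds to a sorted optimal system $\psi^*$, through $z_j=X(t_j-\psi^*(jn+n))$.

Suppose that $\beta$ is differentiable at $k/n$. Take sorted optimal systems $\mathcal S_N^\pm$ of types $(Nk,Nn\pm1)$. Their union has value $2NB(k,n)-o(1)$ as $N\to\infty$.

Sorting this union produces $2N$ chains $\psi(r+2Nnj)$, $0\le r<2N$, each with years $t_j$. Each gives a feasible point of (8), whose value must be within $o(1)$ of the maximum. By uniqueness and compactness, all endpoints of $\mathcal S_N^+$ lie within $o(1)$ of the discrete set $E=\{\psi^*(r):r\in\mathbb Z\}$.

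Take a chain $b_j$ of $\mathcal S_N^+$. Its steps are at most $n+1$, and their mean exceeds $n/k$. Let $r_j$ be the least index for which $\psi^*(r_j)$ is the point of $E$ nearest to $b_j$. Since $r_j=kb_j+O(1)$, some $j$ has $r_j>r_{j-1}+n$. By the minimality of $r_j$, the interval $[\psi^*(r_{j-1}),\psi^*(r_j)]$ properly contains $[\psi^*(r_{j-1}),\psi^*(r_{j-1}+n)]$.

There are finitely many such pairs of intervals up to translation. Add three copies of the system $\psi^*$ to $\mathcal S_N^+\cup\mathcal S_N^-$. The result is within $o(1)$ of optimal, yet Lemma 4 improves it by a fixed amount for large $N$. This is a contradiction. Hence $\beta$ has a corner at $k/n$, which proves (b).

*Proof of (c).* Uncountability follows from (a). An eventually periodic calendar has a rational frequency, so the claims about periodicity follow from (4) and Theorem 1. It remains to bound the dimension.

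Fix an integer $L\ge2$. The constants below may depend on $L$ and the model. Let $k_1/n_1<k_2/n_2$ lie in $[1/L,1]$, with $k_2n_1-k_1n_2=1$. Put $k=k_1+k_2$ and $n=n_1+n_2$. We claim that, for some $\gamma<1$,

$$D:=B(k,n)-B(k_1,n_1)-B(k_2,n_2)\le C\gamma^n. \tag{9}$$

Since $n\le Lk$, we may assume that $k\ge8$.

In a sorted optimal $(k,n)$-system, compare the chains $\psi(jn)$ and $\psi(jn-1)$. For $1\le j\le k-1$, the intervals starting at these two points have the same year $t_j$. Let $x_j$, $z_j$ and $p_j=U'(x_j-z_j)$ be the stock, escapement and marginal utility at that opening. Let $\delta$ denote the difference between the two chains.

Both chains satisfy the first-order conditions of (8), namely $p_{j-1}=p_j(f^{\ell_j})'(z_{j-1})$. Thus $z_{j-1}$ maximizes $p_jf^{\ell_j}(z)-p_{j-1}z$. This function is uniformly strongly concave, because $\ell_j\le L$. Adding the resulting inequalities for the two chains gives

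$$\delta p_j\,\delta x_j-\delta p_{j-1}\,\delta z_{j-1}\ge c(\delta z_{j-1})^2$$

for some $c>0$. Since $U'$ is decreasing and Lipschitz, we may also assume that $\delta p_j(\delta z_j-\delta x_j)\ge c(\delta p_j)^2$. So the bounded quantities $e_j=\delta p_j\,\delta z_j$ satisfy

$$e_j-e_{j-1}\ge c\big((\delta z_{j-1})^2+(\delta p_j)^2\big),\qquad2\le j\le k-1.$$

In particular, $e_{j+1}-e_{j-1}\ge2c|e_j|$ for $2\le j\le k-2$.

Put $h=\lfloor k/2\rfloor$ and $A_i=e_{h+i}-e_{h-i}$. The $A_i$ are nonnegative and nondecreasing. For $1\le i\le h-2$,

$$A_{i+1}\ge A_{i-1}+2cA_i\ge(1+2c)A_{i-1}.$$

Therefore $c(\delta z_h)^2\le A_1$ is exponentially small in $k$, and hence in $n$.

Exchange the right endpoints of the two intervals with index $h$. This costs at most $2U'(0)|\delta z_h|$. Starting from $r=hn$, the new chain visits the indices $r+in-1$ for $i=1,2,\dots$. Since $k_2n-kn_2=1$, it first returns to $r$ modulo $k$ after $k_2$ intervals, of total length $n_2$. The system has thus split into a $(k_2,n_2)$-system and a $(k_1,n_1)$-system. This proves (9).

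The chord of $\beta$ between the two fractions has slope $n_1B(k_2,n_2)-n_2B(k_1,n_1)$. Subdividing at $k/n$ raises this slope by $n_1D$ on the left and lowers it by $n_2D$ on the right. Repeating the subdivision towards each endpoint gives

$$\beta'_+(k_1/n_1)-\beta'_-(k_2/n_2)\le2C\sum_{q\ge n}q\gamma^q. \tag{10}$$

Now list the reduced fractions in $[1/L,1]$ with denominator at most $Q$, where $Q\ge L$. Consecutive ones satisfy $k_2n_1-k_1n_2=1$ and $n_1+n_2>Q$. By (10), the set of $K$ with $\rho(K)$ irrational and above $1/L$ is covered by at most $Q^2$ intervals, each exponentially short in $Q$. It has dimension zero, and so does the union over $L$.

*Proof of (d).* By (4) and (a), the number $k$ of openings in $N$ years satisfies $k/N\to\rho(K)$. If $\rho(K)=0$, we are done. Otherwise $\lambda>0$, so the stock never vanishes, and every inequality in (5) is tight up to $o(N)$. Extend the birthdates $\tilde b_j$ and years $t_j$ of (5) periodically.

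Suppose that a fraction $q$ of these intervals have yield at most $\eta$. Merging them into their neighbours gives

$$\beta\big((1-q)k/N\big)\ge\beta(k/N)-U'(0)\eta-o(1).$$

Since $\beta$ is strictly increasing, $\limsup_Nq\to0$ as $\eta\to0$. A yield above $\eta$ bounds $t_j-\tilde b_{j-1}$ from below and $t_j-\tilde b_j$ from above. Also, the steps of $\tilde b_j$ and of $t_j$ have bounded mean $N/k$.

Hence, for $j$ uniform in $\{1,\dots,k\}$, the laws of $(\tilde b_{j+i}-t_j,\ t_{j+i}-t_j)_{i\in\mathbb Z}$ are tight. Under any limit law, almost surely all intervals are nondegenerate and all years are best years. Take such a sequence $(b_i,t_i)$ in the support of the limit.

No interval of this sequence has two best years or properly contains an integer translate of another. Otherwise, Lemma 4 would apply to a number of disjoint groups of intervals proportional to $N$, contradicting (5). So $t_i=T(b_{i-1},b_i)$. Moreover, for integers $u$ and $l$, the sign of $b_{i+u}-l-b_i$ does not depend on $i$, since a change of sign would give a proper containment.

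By the monotonicity of $T$, the integers $t_{i+u}-t_i-l$ cannot take both signs. An unbalanced calendar would have two blocks of some length $l$, one with at least $u+1$ openings and one with at most $u-1$. They would produce both signs. So the limiting calendar is almost surely balanced.

It follows that the proportion of openings lying in an unbalanced block of length $\ell$ tends to zero. Every unbalanced block contains an opening, which proves (d). $\square$

Estimate (10) also avoids a discretization of the state space. Fix a model satisfying (A1)–(A4) and a cost $K$ with $\rho(K)>0$. By (10), the best balanced plan with period at most $Q$ loses an amount exponentially small in $Q$. An $\varepsilon$-optimal plan is therefore found by solving $O(\log^2(1/\varepsilon))$ concave programs of the form (8), each with $O(\log(1/\varepsilon))$ variables.

## 5 Case Study: Rotation among Fishing Areas

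### 5.1 Management Problem Formulation

We first check that the halibut model of [6] satisfies (A1) and (A2). In millions of pounds, its worst-case reproduction function is

$$f(z)=0.85z+0.89\,\frac{0.543365\,z}{1+z/196.3923}.$$

This function is increasing and concave, with $m\approx437$. The marginal net revenue is $p(1-(x_0/x)^\kappa)$, with $\kappa\approx2.55$ and break-even stock $x_0\approx70$. Harvesting below $x_0$ loses both money and stock, so we may take $R'$ to be the positive part of this expression.

The surplus $\varphi$ is nondecreasing on $[0,x_0]$. On $(x_0,m)$, its derivative has the sign of

$$f'(z)\,\frac{R'(f(z))}{R'(z)}-1. \tag{11}$$

The function $\omega(u)=\log R'(e^u)$ is increasing and concave for $e^u>x_0$. The logarithm of the ratio in (11), differentiated with respect to $\log z$, gives

$$\omega'(\log f(z))\,\frac{zf'(z)}{f(z)}-\omega'(\log z).$$

This is nonpositive, because $f(z)\ge z$ and $zf'(z)\le f(z)$. So (11) is decreasing, and (A2) holds. Theorem 1 and Theorem 3 below therefore apply to this model with any utility satisfying (A3). Theorem 2 does not cover it, since its costs depend on the stock.

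Now consider $d$ areas, with nature acting separately in each. Let $y_{i,t}$ be the yield of area $i$, and let $k_t$ be the number of open areas. With *additive utilities*, the yearly payoff is

$$\sum_iU(y_{i,t})-\Gamma(k_t).$$

Here $\Gamma:\{0,\dots,d\}\to\mathbb R\cup\{+\infty\}$ is convex and not identically infinite, and we extend it by linear interpolation. It can describe set-up costs, a limited fleet, or a required number of open areas. With a *shared market*, the payoff is $U(\sum_iy_{i,t})-Kk_t$.

### 5.2 Optimal Policy

A *rotation* follows balanced plans of one profile in all areas, with phases $\theta_0-i/d$ modulo one, for $i=0,\dots,d-1$. By (1), area $i$ opens when $\theta_0+t\rho$ passes a point of $i/d+\mathbb Z$. The areas therefore open in round-robin order.

**Theorem 3.** *Assume that every area satisfies (A1)–(A3).*

*(a) For identical areas with additive utilities, the long-run value is $\max_\rho\big(d\beta(\rho)-\Gamma(d\rho)\big)$. It is attained by a rotation that opens $\lfloor d\rho\rfloor$ or $\lceil d\rho\rceil$ areas each year, where $\rho$ is a maximizer.*

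*(b) For identical areas with a shared market, some rotation has constant planned total yield and a long-run payoff within $K$ of the value. If (6) has a maximizer $\rho\le1/d$, then a rotation of that frequency is exactly optimal, and the value is $d\lambda$.*

*(c) For two possibly different areas whose payoffs add, with exactly one open each year, the value is*

$$\max_\rho\big(\beta_1(\rho)-K_1\rho+\beta_2(1-\rho)-K_2(1-\rho)\big).$$

*It is attained by two balanced plans with complementary calendars.*

*Proof.* (a) Apply (4) in each area. Concavity of $\beta$ and convexity of $\Gamma$ give the upper bound.

For the lower bound, use a rotation with an optimal profile of frequency $\rho$. Each area earns average utility $\beta(\rho)$. The identity $\sum_{i=0}^{d-1}\lceil u-i/d\rceil=\lceil du\rceil$ gives

$$k_t=\lceil d\theta_0+td\rho\rceil-\lceil d\theta_0+(t-1)d\rho\rceil.$$

Thus $k_t\in\{\lfloor d\rho\rfloor,\lceil d\rho\rceil\}$, with average $d\rho$. The average of $\Gamma(k_t)$ is therefore $\Gamma(d\rho)$.

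(b) Let $\beta_{\rm lin}$ be the function $\beta$ for the utility $y\mapsto y$. By (4) and Jensen's inequality, the value is at most

$$\max_\rho\big(U(d\beta_{\rm lin}(\rho))-Kd\rho\big).$$

Take a maximizer $\bar\rho$ and put $k=\lceil d\bar\rho\rceil$. Use a rotation whose profile attains $\beta_{\rm lin}(k/d)$. Adding $k/d$ permutes the $d$ phases modulo one. So exactly $k$ areas open each year, and the planned total yield is always $d\beta_{\rm lin}(k/d)\ge d\beta_{\rm lin}(\bar\rho)$. The loss is at most $K(k-d\bar\rho)<K$.

For the second claim, $U$ is subadditive, so the value is at most $d\lambda$. A rotation of frequency $\rho\le1/d$ opens at most one area each year, and with an optimal profile it earns $d\lambda$.

(c) The upper bound follows from (4). Choose $\theta_0$ so that $\theta_0+t\rho$ is never an integer. The calendars (1) with parameters $(\theta_0,\rho)$ and $(-\theta_0,1-\rho)$ are then complementary. By Lemma 3(a), optimal plans with these phases attain the bound. $\square$

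## 6 Conclusions

Under (A1)–(A3), one opening threshold remains long-run optimal when a set-up cost is combined with a concave utility of the yield. The single repeated pulse of the linear model is replaced by a balanced calendar. Under (A4), that calendar can be chosen periodic for almost every set-up cost, but not for every one. Balance is also what allows identical areas to be interleaved without loss.

Three problems remain open here. The first is a payoff in which a concave revenue of the catch and a stock-dependent cost enter as separate terms, since Lemma 1 does not cover it. The second is the exact optimum for a shared market when several areas should open in the same year. The third is rotation among three or more different areas.
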